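# A Short Proof For The Equilibria Of Decentralisation Conscious Players

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Azouvi and Hicks's classification of the pure Nash equilibria of the normalised total effort game. The game has linear costs, logarithmic reliability, distinct benefit-cost ratios and no reward, and the classification says that contributing players use one or two values.

The proof rests on two facts. Nobody gains by contributing more than everyone else, and below that ceiling each player pulls the total effort towards their own benefit-cost ratio. Both types of equilibrium can then be read off, for any number $n\ge2$ of players, with necessity and sufficiency obtained together.

The argument also corrects the ends of the index ranges in the original statement, which include some profiles that are not equilibria and omit those in which everyone contributes equally.

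**Keywords:** decentralisation, Nash equilibria, free-riding, aggregative games

## 1 Introduction

A decentralised system is only as useful as it is difficult for one participant to dominate. Participants who understand this may care about how effort is spread, but each of them still pays for their own effort and would like others to do the work. Who contributes to such a system, and how much?

Azouvi and Hicks [1] answer this question in a variant of Varian's reliability model [6], where reliability depends on the total effort divided by the largest individual effort. Their main theorem says that, at an equilibrium, the players with the highest benefit-cost ratios contribute a common amount, at most one player contributes a smaller positive amount, and the rest free ride.

Their proof computes a best response function with three cases, excludes other patterns of contributions by contradiction, and treats the two types of equilibrium separately. We show that these steps can be avoided by comparing every player with a single number, the total effort.

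*Our contributions.* This paper gives a self-contained three-step proof of that theorem, as an exact description of the pure equilibria.

Section 2 recalls the game. Section 3 states the theorem, explains a necessary correction to its index ranges, and deduces one formula for all the equilibria. Section 4 shows that the argument extends to any differentiable concave reliability function with positive derivative. Section 5 compares the proof with earlier work. The complete proof of the main theorem is Appendix A, which relies on no other result.

## 2 Modelling Decentralisation Conscious Players

Varian [6] treats reliability as a public good that depends on the minimum, the sum or the maximum of the players' efforts. The model of [1] uses the ratio of the last two. For a profile of contributions $x=(x_1,\dots,x_n)$ we write

$$S=\sum_{j=1}^n x_j,\qquad M=\max_j x_j,\qquad F=\frac SM\quad(\text{if }M>0). \tag{1}$$

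**Definition 1 (Normalised Total Effort Game [1]).** In the normalised total effort game (NTEG), player $j\in\{1,\dots,n\}$ has a valuation $v_j>0$ and a unit cost $c_j>0$, chooses $x_j\ge0$, and receives

$$u_j=v_j\ln F-c_jx_j. \tag{2}$$

The reliability $\ln F$ is taken to be $0$ when nobody contributes. The benefit-cost ratios $\beta_j=v_j/c_j$ satisfy $\beta_1<\dots<\beta_n$.

We set $\beta_0=0$. As in [1], an equilibrium is a Nash equilibrium in pure strategies, and a player who contributes $0$ is said to free ride. We call the maximum of a profile *shared* if at least two players contribute $M$.

## 3 Equilibria Of The Normalised Total Effort Game

The following is Theorem 2 of [1], with the index ranges corrected as explained in Section 3.1. We prove it in Appendix A.

**Theorem 1.** *In an NTEG with $n\ge2$ players, a profile is an equilibrium if and only if it has one of the following forms.*

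1. *(1-value equilibria) For some $0\le i\le n-2$, the first $i$ players free ride and all the others contribute $x_{eq}$, where*

$$\frac{\beta_i}{n-i}\le x_{eq}\le\frac{\beta_{i+1}}{n-i}. \tag{3}$$

2. *(2-value equilibria) For some $1\le i\le n-2$, the first $i-1$ players free ride, player $i$ contributes $x_m$, and all the others contribute $x_M$, where*

$$\frac{\beta_i}{n-i+1}<x_M<\frac{\beta_i}{n-i}, \tag{4}$$

$$x_m=\beta_i-(n-i)x_M. \tag{5}$$

The game can be pictured as a tug of war over the total effort $S$. Players whose ratio exceeds $S$ pull it up as far as the ceiling $M$ allows, and players whose ratio is less than $S$ pull it down by free riding. Only a player whose ratio equals $S$ can stay in between. Inequality 3 says that $S$ lies between two consecutive ratios, and Equation 5 says that $S$ equals one of them.

*Two-player case.* For $n=2$ only the first form with $i=0$ is available, so the equilibria are $x_1=x_2\le\beta_1/2$. This is Theorem 1 of [1], which has a separate proof there.

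### 3.1 The range of indices

The statement in [1] has the same constraints (3)–(5), but takes $1\le i<n$ for the first form and $1\le i\le n$ for the second. Read literally, it is false at the ends of these ranges. For example, let $c=(1,1,1)$ and $v=(1,2,3)$.

- The profile $(0,0,2)$ has the first form with $i=n-1$. Player 3 has utility $-2$ and would get $0$ by free riding.
- The profile $(0,\frac12,\frac32)$ has the second form with $i=n-1$. By dropping to $\frac12$, player 3 pays less and raises $F$ from $\frac43$ to $2$.
- The profile $(\frac13,\frac13,\frac13)$ is an equilibrium but needs $i=0$. Such equilibria are discussed in [1] and were clearly intended.

For $i=n$, Inequality 4 is undefined. Theorem 1 therefore loses nothing: every profile removed from the original list has a single largest contributor, and no such profile is an equilibrium.

### 3.2 One formula for all equilibria

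The two forms are alternating pieces of a single path. We prove the following in Appendix B.

**Corollary 1.** *An NTEG with $n\ge2$ players has exactly one equilibrium with maximal contribution $M$ for each $0\le M\le\beta_{n-1}/2$, and no others. It is given by*

$$x_j=\min\{M,\ \max\{0,\ \beta_j-(n-j)M\}\}. \tag{6}$$

*Among the non-zero equilibria, $F$ is a non-increasing function of $M$.*

The last statement makes precise the remark in [1] that equilibria with lower contributions are more decentralised.

## 4 Robustness Of The Proof To Variations In The Model

Varian's model allows a general concave reliability function, whereas Definition 1 fixes the logarithm. In our argument, this choice only determines the number with which the ratios are compared. We prove the following in Appendix C.

**Theorem 2.** *Let $n\ge2$. In Definition 1, replace $\ln$ by a differentiable concave function $P$ on $[1,\infty)$ with $P'>0$, give the zero profile reliability $P(1)$, and allow equal ratios. A non-zero profile is an equilibrium if and only if its maximum is shared and, with $\theta=M/P'(F)$, every player with $\beta_j>\theta$ contributes $M$ and every player with $\beta_j<\theta$ free rides.*

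*If $\beta_1<\dots<\beta_n$, the non-zero equilibria are exactly the two forms of Theorem 1, with (3) replaced by*

$$x_{eq}>0,\qquad \beta_iP'(n-i)\le x_{eq}\le\beta_{i+1}P'(n-i),$$

*and with (4) and (5) replaced by*

$$0<x_m<x_M=\beta_i\,P'\!\left(n-i+\frac{x_m}{x_M}\right).$$

## 5 Discussion

### 5.1 Comparison with the original proof

The only earlier proof that we know of is in Appendix B of [1]. It derives each player's best response in three cases and checks the 1-value profiles against it. It then selects three contributors and uses two arguments by contradiction to limit the number of values, before deriving the 2-value constraints. The completeness of the 1-value list and the sufficiency of the 2-value constraints are left to the reader.

Our proof needs neither a best response formula nor a comparison of three contributors. Once the ceiling is fixed, being an equilibrium is equivalent to one threshold condition, and the two forms are that condition written out. No separate verification is needed, and the correct index ranges appear automatically. The only calculus used is that $\beta\ln z-z$ rises until $z=\beta$ and falls afterwards.

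### 5.2 Related Work

The game and the classification are due to Azouvi and Hicks [1]. Their best response calculation already shows that utility decreases above the other players' maximum, and that below it the sign of the derivative depends on how $S$ compares with $\beta_j$. We prove these facts afresh and use them to reduce the whole game to a threshold condition.

Letting a player choose the total rather than their own contribution is a standard device for public goods, used by Bergstrom, Blume and Varian [2] and in Varian's total effort case [6]. Cornes and Hartley [3] develop the method of describing equilibria through the aggregate instead of through best responses.

The tug of war is known from average voting, where voters with single-peaked preferences report numbers in a fixed interval and the mean is implemented. Renault and Trannoy [5] show that voters on either side of the outcome make extreme reports. Yamamura and Kawasaki [7] and Li et al. [4] study generalisations. Our first two steps identify the NTEG with such a game on $[0,M]$, subject to the maximum being shared. We do not rely on results from these papers.

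## 6 Conclusion

The one or two values played at a pure equilibrium of the NTEG come from a ceiling that nobody wants to exceed and a total that everyone pulls towards their own ratio. This gives a short proof of the classification, its exact index ranges, and a formula for every equilibrium. We have not considered mixed strategies, rewards or dynamics, for which the same viewpoint may be useful.

## A Proof of Theorem 1

*Step 1: nobody leads alone.* Fix a player $j$, and let $s$ and $m$ be the sum and the maximum of the other contributions. Contributing $t>m$ is strictly worse than contributing $m$. It costs more, and the reliability $\ln(1+s/t)$ is at most $\ln(1+s/m)$ (if $m=0$, both choices give reliability $0$).

Hence the zero profile, which is the first form with $i=0$ and $x_{eq}=0$, is an equilibrium, and every equilibrium has a shared maximum. From now on, let $x$ be any profile with a shared maximum $M>0$. Then $m=M$ for every player, so only deviations within $[0,M]$ need to be checked.

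*Step 2: everyone pulls the total towards their ratio.* Such a deviation by player $j$ leaves the maximum at $M$ and moves the total to some $z\in[s,s+M]$. It gives utility

$$v_j\ln\frac zM-c_j(z-s)=c_j(\beta_j\ln z-z)+\text{constant},$$

which strictly increases up to $z=\beta_j$ and strictly decreases afterwards. So player $j$ has no profitable deviation exactly when $S=\beta_j$ or they cannot move the total any further towards $\beta_j$. That is, $x$ is an equilibrium if and only if, for every $j$,

$$x_j=M\ \text{ if }\ \beta_j>S,\qquad x_j=0\ \text{ if }\ \beta_j<S. \tag{$*$}$$

*Step 3: reading off the equilibria.* Put $x_0=0$, which satisfies $(*)$ since $\beta_0=0$, and let $i\ge0$ be the last index with $x_i<M$. Condition $(*)$ forces $\beta_i\le S$, so all earlier players have $\beta_j<S$ and free ride. The only candidates are therefore

$$(0,\dots,0,\ x_i,\ \underbrace{M,\dots,M}_{n-i}),\qquad 0\le x_i<M,\qquad S=x_i+(n-i)M,$$

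and their maximum is shared exactly when $i\le n-2$. For these profiles, the ordering of the ratios gives the following.

- If $x_i=0$, then $(*)$ holds if and only if $\beta_i\le S\le\beta_{i+1}$. This is (3), with $x_{eq}=M$.
- If $x_i>0$, so that $i\ge1$, then $(*)$ holds if and only if $S=\beta_i$. This is (5), with $x_m=x_i$ and $x_M=M$. Given (5), the requirement $0<x_m<x_M$ is (4). ∎

## B Proof of Corollary 1

The open interval (4) with index $i$ is exactly the gap between the closed intervals (3) with indices $i-1$ and $i$. Together these intervals partition $[0,\beta_{n-1}/2]$. By Theorem 1, each $M$ in this range determines exactly one equilibrium, and there are no others.

Let $a_j=\beta_j-(n-j)M$, so that $a_{j+1}>a_j+M$. For the first form, (3) says that $a_i\le0$ and $a_{i+1}\ge M$. For the second, $a_i=x_m\in(0,M)$, so $a_{i-1}<0$ and $a_{i+1}>M$. In both cases, truncating $a_j$ to $[0,M]$ gives $x_j$, which is (6). Finally, for $M>0$,

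$$F=\sum_{j=1}^n\min\{1,\ \max\{0,\ \beta_j/M-(n-j)\}\},$$

and each term is non-increasing in $M$. ∎

## C Proof of Theorem 2

Step 1 of Appendix A applies unchanged, because $P$ is increasing and the zero profile has reliability $P(1)$.

In Step 2, the utility becomes $c_j(\beta_jP(z/M)-z+s)$. This is concave in $z$, with derivative $c_j(\beta_j/\theta-1)$ at $z=S$. A differentiable concave function on an interval is maximal at a point exactly when no feasible direction from that point has positive derivative. We therefore obtain $(*)$ with $\theta$ in place of $S$, which proves the first claim. The ordering of the ratios has not been used so far.

If $\beta_1<\dots<\beta_n$, Step 3 applies with the threshold $\theta>0$. It gives the same candidates, with the condition $\beta_i\le\theta\le\beta_{i+1}$ if $x_i=0$ and $\theta=\beta_i$ if $x_i>0$. Substituting $\theta=M/P'(n-i+x_i/M)$ gives the stated constraints. ∎
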